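# Gibbsian Polar Slice Sampling Has a Spectral Gap for Every Proper Location–Scale Hierarchical Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbsian polar slice sampling (Schär et al., 2023) is a gradient-free Markov chain method that was recommended, on empirical grounds, for posteriors with heavy tails or funnels. Its known spectral gap estimates require a rotationally invariant target. We prove that the algorithm, as implemented, has a spectral gap for every hierarchical model assembled from location–scale factors, provided only that the posterior is proper. This covers linear and generalized linear mixed models, robust and horseshoe regression, and finite mixtures, for all data, all designs and every value of the tuning parameter. Random walk Metropolis, Hamiltonian Monte Carlo, elliptical slice sampling, hit-and-run slice sampling and the coordinatewise Gibbs sampler all lack this property.

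## 1 Introduction

Markov chain Monte Carlo (MCMC) is the main computational tool for hierarchical Bayesian models. We work in the black-box setting, where the target distribution on $\mathbb R^d$, $d\ge2$, is
$$\nu(A)=\frac{\int_A\varrho(x)\,dx}{\int_{\mathbb R^d}\varrho(x)\,dx}$$
and the sampler may only evaluate $\varrho$. A transition kernel $P$ with invariant distribution $\nu$ has a *spectral gap* if
$$\operatorname{gap}(P):=1-\|P\|_{L^2_0(\nu)\to L^2_0(\nu)}>0,$$
where $L_0^2(\nu)$ is the space of square integrable functions with mean zero. A spectral gap gives geometric convergence and a central limit theorem for every $f\in L^2(\nu)$. It therefore justifies the error bars attached to MCMC estimates.

Hierarchical posteriors obstruct a spectral gap in two ways. Both appear in the random effects model
$$y_j\sim\mathcal N(\beta_j,1),\qquad \beta_j\sim\mathcal N(\mu,\tau^2),\qquad \tau\sim\text{half-Cauchy},\tag{1}$$
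with a flat prior on $\mu$. As $\tau\to0$, the posterior forms a *funnel*: its density is unbounded and its length scale vanishes. As $\tau\to\infty$, it has a polynomial tail that is confined to a thin tube. With several scale parameters, funnels and tubes intersect and nest. Geometric ergodicity has accordingly been proved model by model, mostly for Gibbs samplers designed for the model at hand.

Schär, Habeck and Rudolf (2023) introduced *Gibbsian polar slice sampling* (GPSS) as an implementable version of the polar slice sampler of Roberts and Rosenthal (2002). They named two likely uses: posteriors with Cauchy priors on some of the variables, and the funnels of hierarchical models. They also raised the question of geometric convergence. Rudolf and Schär (2026) recently proved dimension-independent spectral gaps for GPSS, but under rotational invariance, which excludes both uses.

We show that GPSS overcomes both obstructions on a class that contains many standard models of applied Bayesian statistics. Within this class it has a spectral gap whenever there is a distribution to sample from, that is, whenever the posterior is proper.

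The reason is geometric. Project $\mathbb R^d$ centrally onto a hemisphere. A heavy tail then becomes one more funnel, whose neck lies on the equator. Together, the direction and radius updates move in every direction of the hemisphere, at the largest scale that the slice allows. A power counting argument shows that propriety alone bounds the mass hidden behind any neck by the mass of the neck itself.

Section 2 defines the sampler and the targets, and Section 3 states the main results. Section 4 shows that they fail for other samplers and for logarithmic coordinates. Sections 5 to 7 contain related work, examples and a discussion. The proofs are in Appendices A and B.

## 2 The Sampler and the Targets

### The Algorithm

Let $\varrho$ be lower semicontinuous and set $p(x):=\|x\|^{d-1}\varrho(x)$, so that the slices $L(t):=\{p>t\}$ are open.

Both updates use the *shrinkage* procedure of Neal (2003). It starts from an interval, called the bracket, that contains the current point, and draws a uniform proposal from it. A proposal in the slice is returned. Any other proposal replaces the endpoint of the bracket on its side of the current point, and the draw is repeated.

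From $x=r\theta$ with $r=\|x\|$ and $p(x)>0$, one transition of GPSS consists of three steps.

1. Draw $t\sim\mathcal U(0,p(x))$.
2. Draw a uniform unit vector $y\perp\theta$ and $\psi\sim\mathcal U(0,2\pi)$. Run shrinkage along $\omega\mapsto r(\theta\cos\omega+y\sin\omega)$ from $\omega=0$, with bracket $(-\psi,2\pi-\psi)$. Call the result $r\theta'$.
3. Draw $u\sim\mathcal U(0,1)$ and place the grid $\{w(u+k):k\in\mathbb N_0\}$ on the ray through $\theta'$. Step out from $r$ to the nearest grid point on each side that is not in the slice, using $0$ if there is none on the left. Run shrinkage along the ray with this bracket and return the result.

Here $w>0$ is the tuning parameter. This is Algorithm 1 of Schär et al. (2023), and we denote its kernel by $P$. We also allow the *logarithmic grid* $\{w(e^{u+k}-1):k\in\mathbb N_0\}$ in step 3, which is cheaper for very heavy tails.

### Location–Scale Densities

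We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

Let $\Omega\subseteq\mathbb R^d$ be a non-empty open convex polyhedron, possibly all of $\mathbb R^d$. A *scale* is an affine function that is positive on $\Omega$, for instance a positive constant. A *profile* is a continuous function $g:\mathbb R\to(0,\infty)$, each of whose two tails is of one of two types:

- *algebraic*: $g(u)\asymp|u|^{-a}$ in that tail for some $a\in\mathbb R$, where $a=0$ is allowed;
- *light*: for every $M$, the function $|u|^Mg(u)$ is eventually non-increasing in $|u|$.

**Definition 2.1.** A *location–scale density* on $\Omega$ is a finite sum of terms
$$\mathbf 1_\Omega(x)\prod_{j=1}^n s_j(x)^{a_j}\,g_j\!\left(\frac{\ell_j(x)}{s_j(x)}\right),\tag{2}$$
where $a_j\in\mathbb R$, the $s_j$ are scales, the $g_j$ are profiles, and each $\ell_j$ is an affine function or the Euclidean norm of an affine map.

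The class is closed under sums and products. It is also closed under invertible affine changes of variables, so the results below hold for every choice of origin and of linear preconditioner.

## 3 Main Results

**Theorem 3.1.** *Let $\varrho$ be an integrable location–scale density. Then, for every $w>0$ and either grid, $P$ leaves $\nu$ invariant and*
$$\operatorname{gap}(P)>0.$$
*More generally, this holds for every lower semicontinuous $\varrho\asymp\varrho_0G$. Here $\varrho_0$ is an integrable location–scale density on $\Omega$, and $G\not\equiv0$ is a finite product of bounded, lower semicontinuous, quasi-concave functions $\Omega\to[0,\infty)$.*

The second statement allows a proper hierarchical prior to be combined with any bounded, continuous, log-concave likelihood and any open convex constraint. No smoothness is required.

Under a mild condition on the profiles, we also control point initializations and the cost of an iteration.

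**Theorem 3.2.** *Let $\varrho$ be an integrable location–scale density whose profiles are locally Lipschitz with derivatives of at most polynomial growth.*

1. *There is $\lambda<1$ such that for every $x\in\Omega\setminus\{0\}$ there is $C_x<\infty$ with $\|P^n(x,\cdot)-\nu\|_{\rm TV}\le C_x\lambda^n$ for all $n$.*
2. *With the logarithmic grid, the expected number of evaluations of $\varrho$ per iteration is finite at stationarity. The same holds with the original grid if $\nu$ has a finite first moment.*

## 4 Alternative Transition Mechanisms

The analogue of Theorem 3.1 is false for the usual general-purpose samplers, including all those that Schär et al. (2023) compare with GPSS. A model with two levels suffices.

**Proposition 4.1.** *Let $\varrho(x)=(1+x_1^2)^{-1}\exp(-(x_2-x_1)^2/2)$. None of the following has a spectral gap:*

- *random walk Metropolis, with any increment distribution;*
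- *the Metropolis-adjusted Langevin algorithm, Hamiltonian Monte Carlo and the No-U-Turn Sampler, with any fixed step size and mass matrix and a bounded number of leapfrog steps;*
- *the coordinatewise Gibbs sampler;*
- *hit-and-run uniform slice sampling;*
- *elliptical slice sampling, with any centered Gaussian reference measure.*

Scale parameters are customarily replaced by their logarithms before sampling. For GPSS this can destroy the gap.

**Proposition 4.2.** *Let $\tau$ be standard half-normal and $y\mid\tau\sim\mathcal N(1,\tau^2)$. Then GPSS has a spectral gap in the coordinates $(\tau,y)$, and none in the coordinates $(\log\tau,y)$.*

## 5 Related Work

The closest result on GPSS is that of Rudolf and Schär (2026), which builds on their analysis of the ideal polar slice sampler (Rudolf and Schär, 2024). For rotationally invariant targets they obtain a gap of at least $1/16$ under log-concavity along rays, and at least $(m-1)/(16m)$ for Student-type tails with $m>2$ degrees of freedom. Their bounds are explicit, whereas ours are not. Their proof uses the comparison theorem of Power et al. (2024) together with a uniform gap on all slices. We make no comparison with the ideal sampler.

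Other general-purpose methods treat heavy tails by transforming the space (Johnson and Geyer, 2012; Yang et al., 2024; Grazzi et al., 2026; Brešar and Mijatović, 2026). The most permissive of the resulting uniform ergodicity theorems is the last. It requires a continuous positive density with $\varrho(x)=O(\|x\|^{-d-\beta})$ for some $\beta>0$. This fails for the posterior of (1), for the target of Proposition 4.1, and for a product of two Cauchy densities. Radial updates have also been used to obtain geometric convergence, see Ostmeyer (2024).

Geometric ergodicity of model-specific Gibbs samplers has a large literature. Examples are Hobert and Geyer (1998), Román and Hobert (2012) and de la Cruz and Humeniy (2026) for mixed models, and Bhattacharya et al. (2022) for the horseshoe. These results use tractable conditional distributions and impose conditions on the priors or the design. Proposition 4.1 is in the spirit of the negative results of Jarner and Tweedie (2003), Papaspiliopoulos and Roberts (2008) and Livingstone et al. (2019).

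Our proof borrows three ideas. Reversibility and positivity of shrinkage go back to Neal (2003) and Hasenpflug et al. (2025). Power counting on sectors comes from the theory of Feynman integrals (Weinberg, 1960; Hepp, 1966). Chaining along balls whose radii are proportional to their distance from the boundary is the standard route to Poincaré inequalities on John domains (Hurri-Syrjänen, 1994; Drelichman and Durán, 2008).

## 6 Examples

In each example, standard deviations serve as coordinates. Theorems 3.1 and 3.2 apply whenever the posterior is proper.

### 6.1 Mixed Models

Gaussian, Laplace and logistic densities are profiles with light tails, and Student densities are profiles with algebraic tails. Half-Cauchy, half-normal, gamma, uniform and improper power priors on a standard deviation $\tau$ have the form (2). So does an inverse gamma prior on $\tau^2$, which uses the argument $1/\tau$. A log-normal prior is a product of profiles in $\tau$ and $1/\tau$.

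Hence linear mixed models built from these distributions are covered, with any design and any number of variance components. The likelihood factors of logit, probit and Poisson regression are profiles of the linear predictor, so the corresponding generalized linear mixed models are covered as well. This includes logistic regression with Cauchy priors under complete or quasi-complete separation.

### 6.2 Shrinkage Priors and Funnels

The horseshoe prior can be written as $\beta_j\mid s_j\sim\mathcal N(0,s_j^2)$, with $s_j\mid\tau$ half-Cauchy of scale $\tau$ and $\tau$ half-Cauchy. This has the form (2), as do the Bayesian lasso and group lasso with unknown scale. Neal's funnel is covered in the coordinates $(e^{x_1/2},x_2,\dots,x_d)$, and so is every affine image of it.

### 6.3 Mixtures

Mixture weights and transition probabilities are affine and positive on an open simplex, so they are scales. Summing over the latent labels turns the posterior of a finite mixture or hidden Markov model, with unknown weights, locations and scales, into a finite sum of terms (2).

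## 7 Discussion

For location–scale hierarchies, proving geometric ergodicity of GPSS reduces to checking propriety. The chain needs no conjugacy, no gradients and no non-centered parameterization.

The result is qualitative. Our constants can be exponentially poor in $d$, and no uniform bound is possible, since the class contains mixtures with arbitrarily well separated modes. Polynomial bounds for subclasses such as (1) remain open. We also do not cover products of unknowns, unknown correlation matrices or continuous shape parameters. Proposition 4.2 shows that some restriction on the parameterization is necessary.

## A Formal Derivation of a Dirichlet Form

This appendix applies to every integrable, lower semicontinuous $\varrho$. We normalize $\int\varrho=1$.

**Lemma A.1.** *Let $J$ be a bounded open interval and $O\subseteq J$ a non-empty open set. Let $I(u)$ be the component of $O$ containing $u$, and let $\Pi$ be the operator that averages over these components. Shrinkage with bracket $J$ and acceptance set $O$ terminates almost surely. Its kernel $S$ has a symmetric density $k(u,v)\le1/|I(u)|$, is positive semi-definite on $L^2(O)$, and satisfies $S=S\Pi$.*

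*Proof.* The bracket always contains $I(u)$, so each proposal is accepted with probability at least $|I(u)|/|J|$. Given $z_1,\dots,z_n\in J\setminus O$, let $J_i(u)$ be the component of $J\setminus\{z_1,\dots,z_i\}$ containing $u$. Summing over the rejected proposals gives
$$k(u,v)=\sum_{n\ge0}\int_{(J\setminus O)^n}\frac{\mathbf 1_{J_n(u)}(v)}{|J_n(u)|}\prod_{i=1}^n\frac{\mathbf 1_{J_{i-1}(u)}(z_i)}{|J_{i-1}(u)|}\,dz .$$
For fixed $z$, the integrand depends on $u$ only through $J_n(u)$. It therefore equals $\sum_Hc_H\mathbf 1_H(u)\mathbf 1_H(v)$ with $c_H\ge0$, where $H$ runs over the components of $J\setminus\{z_1,\dots,z_n\}$. This shows symmetry and positivity.

Each component of $O$ lies in a single $H$, so $k$ is constant on components in each variable. Hence $S=S\Pi$, and $1=\int_O k(u',v)\,du'\ge|I(u)|\,k(u,v)$. ∎

Let $\sigma$ be the surface measure on $\mathbb S^{d-1}$. Let $\bar\nu$ be the probability measure $dt\,dr\,\sigma(d\theta)$ on $\{0<t<p(r\theta)\}$, whose $x$-marginal is $\nu$. Steps 2 and 3 define kernels $U_D$ and $U_R$ on this space, and $Pf(x)$ is the average of $U_DU_Rf(x,t)$ over $t\in(0,p(x))$.

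*Direction update.* Let $(\vartheta_1,\vartheta_2)$ be a uniform orthonormal pair, let $\psi\sim\mathcal U(0,2\pi)$ be independent of it, and put
$$\theta(\psi)=\vartheta_1\cos\psi+\vartheta_2\sin\psi,\qquad y(\psi)=-\vartheta_1\sin\psi+\vartheta_2\cos\psi.\tag{3}$$
For each fixed $\psi$, this is again a uniform orthonormal pair. So $\bar\nu$, extended by the auxiliary variables of step 2, is the uniform distribution of $(t,r,\vartheta_1,\vartheta_2,\psi)$ on $\{0<t<p(r\theta(\psi))\}$. In these variables, step 2 is shrinkage in $\psi$ with bracket $(0,2\pi)$. Let $\Pi_D$ be the orthogonal projection that averages over the components of $\{\psi\in(0,2\pi):r\theta(\psi)\in L(t)\}$.

*Radius update.* For $\sigma$-almost every $\theta$ we have $\int p(r\theta)\,dr<\infty$, so every ray slice $\{r:r\theta\in L(t)\}$ has finite length. Such a slice almost surely contains only finitely many grid points. The remaining grid points cut $(0,\infty)$ into bounded intervals that do not depend on $r$, and step 3 is shrinkage within these intervals. Let $\Pi_R$ be the projection that averages over the components of the ray slice.

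By Lemma A.1, $U_D$ and $U_R$ are $\bar\nu$-reversible and positive semi-definite. In particular $\nu P=\nu$. With $[g]_D:=\|g-\Pi_Dg\|$ and $[g]_R:=\|g-\Pi_Rg\|$, the identity $S=S\Pi$ and Jensen's inequality give
$$\|U_Dg\|^2\le\|g\|^2-[g]_D^2,\qquad \|U_Rg\|^2\le\|g\|^2-[g]_R^2\tag{4}$$
for $g\in L^2(\bar\nu)$. For $f\in L^2(\nu)$ define
$$\mathcal E(f):=[f]_D^2+[f]_R^2=\int e\,d\bar\nu ,$$
where $e=e_D+e_R$, with $e_D(x,t)=\mathbb E[(f-\Pi_Df)^2\mid x,t]$ and $e_R=(f-\Pi_Rf)^2$.

**Lemma A.2.** *If $\mathcal E(\mathbf 1_A)\gtrsim\nu(A)\nu(A^c)$ uniformly over Borel sets $A$, then $\operatorname{gap}(P)>0$.*

*Proof.* Put $\alpha=\|f\|^2-\|U_Rf\|^2$ and $\beta=\|U_Rf\|^2-\|U_DU_Rf\|^2$. The spectrum of $U_R$ lies in $[0,1]$, so $\|f-U_Rf\|^2\le\alpha$. By (4),
$$\mathcal E(f)\le\alpha+2[U_Rf]_D^2+2\|f-U_Rf\|^2\le3(\alpha+\beta)\le3\big(\|f\|^2-\|Pf\|^2\big).$$
The compressions of $\Pi_D$ and $\Pi_R$ to $L^2(\nu)$ are $\nu$-reversible Markov kernels, and $\mathcal E/2$ is the Dirichlet form of their average.

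We now use Cheeger's inequality (Lawler and Sokal, 1988). If the Dirichlet form of a reversible kernel is at least $k\,\nu(A)\nu(A^c)$ at every $\mathbf 1_A$, then it is at least $(k^2/8)\operatorname{Var}_\nu f$ at every $f\in L^2(\nu)$. Hence $\|f\|^2-\|Pf\|^2\gtrsim\|f\|^2$ on $L^2_0(\nu)$. ∎

## B Proofs

We map $x\in\mathbb R^d$ to
$$X=\hat x=(\xi,h):=\frac{(x,1)}{\sqrt{1+\|x\|^2}}$$
in the open upper hemisphere of $\mathbb S^d$, and write $\hat K$ for the image of a set $K$. Functions of $x$ are also regarded as functions of $X$. If $\varsigma$ is the surface measure on $\mathbb S^d$, then $dx=h^{-d-1}\varsigma(dX)$. Balls $B(Y,\varepsilon)\subseteq\mathbb S^d$ refer to the Euclidean distance of $\mathbb R^{d+1}$. They have measure $\asymp\varepsilon^d$ for $\varepsilon\le2$.

### B.1 Power Counting

A *gauge* is a function $F=s+\sum_k(\ell_k)_+$ with a scale $s$ and finitely many affine functions $\ell_k$. A *power weight* is a finite product $W=\mathbf 1_\Omega\prod_iF_i^{a_i}$ of real powers of gauges.

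The homogenization $\hat F(\xi,h)=hF(\xi/h)$ extends to a piecewise linear, hence Lipschitz, function on $\mathbb R^{d+1}$. The gauge $1$ has homogenization $h$. After adding this gauge to the list and adjusting its exponent, the $\varsigma$-density of $W\,dx$ takes the form
$$\hat W=\prod_i\hat F_i^{a_i}\qquad\text{on }\hat\Omega .$$

Fix a finite list of gauges that includes $1$ and the affine functions defining $\Omega$. The closed cone over $\hat\Omega$ is polyhedral. Cut it along the coordinate hyperplanes and the hyperplanes $\hat\ell_k=0$, and triangulate the pieces into simplicial cones. On each of these, every $\hat F_i$ is a non-zero linear form with non-negative coefficients in the cone coordinates.

Now order the cone coordinates in all possible ways. This covers $\hat\Omega$, up to a null set, by finitely many *sectors*. Each has a bi-Lipschitz parameterization
$$v\mapsto\frac{\sum_{k=0}^dv_kE_k}{\|\sum_{k=0}^dv_kE_k\|},\qquad 1=v_0>v_1>\dots>v_d>0,$$
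where $E_0,\dots,E_d$ generate the simplicial cone. On a sector, $\hat F_i\asymp v_{k(i)}$, where $k(i)$ is the first index with a positive coefficient.

Thus $\hat W\asymp\prod_{k=1}^dv_k^{b_k}$ with $b_k=\sum_{i:k(i)=k}a_i$. In the variables $u_l=v_l/v_{l-1}\in(0,1)$,
$$\hat W\,d\varsigma\asymp\prod_{l=1}^du_l^{c_l-1}\,du,\qquad c_l:=\sum_{k\ge l}(b_k+1).\tag{5}$$
So $W$ is integrable if and only if $c_1,\dots,c_d>0$ on every sector.

Put $m(x):=\min\{h,\operatorname{dist}(x,\partial\Omega)\}$, where the distance to the empty set is infinite.

**Lemma B.1.** *Let $W$ be an integrable power weight.*

*(a) Uniformly over $Y\in\hat\Omega$ and over $\varepsilon>0$ in any bounded range,*
$$\int_{B(Y,\varepsilon)\cap\hat\Omega}\hat W\,d\varsigma\lesssim\varepsilon^d\prod_i(\hat F_i(Y)+\varepsilon)^{a_i}.$$

*(b) There is $a>0$ with $\int_\Omega Wm^{-a}\,dx<\infty$.*

*Proof.* (a) Let $\hat W_\varepsilon=\prod_i(\hat F_i+\varepsilon)^{a_i}$. The $\hat F_i$ are Lipschitz, so $\hat W_\varepsilon\asymp\hat W_\varepsilon(Y)$ on $B(Y,\varepsilon)\cap\hat\Omega$. It suffices to show that $\hat W/\hat W_\varepsilon$ has integral $\lesssim\varepsilon^d$ over the part of the ball in each sector.

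On this part, each $v_k$ ranges over an interval of length $\lesssim\varepsilon$. Split it according to the first index $l\ge1$ with $v_l<\varepsilon$, setting $l=d+1$ if there is none. Then
$$\frac{\hat W}{\hat W_\varepsilon}\asymp\prod_{k=1}^d\Big(\frac{v_k}{v_k+\varepsilon}\Big)^{b_k}\asymp\prod_{k\ge l}\Big(\frac{v_k}{\varepsilon}\Big)^{b_k}.$$
The integral of the last product over $\varepsilon>v_l>\dots>v_d>0$ is $\varepsilon^{d-l+1}/(c_l\cdots c_d)$. The other $l-1$ coordinates contribute a factor $\lesssim\varepsilon^{l-1}$.

(b) On each sector $m\gtrsim v_d=u_1\cdots u_d$. By (5), any $a>0$ smaller than all the $c_l$ will do. ∎

The next lemma shows that light tails never contribute more to integrability than a sufficiently high power does.

**Lemma B.2.** *Every integrable term (2) is $\asymp WH$, where $W$ is an integrable power weight and $H$ is a finite product of bounded, continuous, positive, quasi-concave functions on $\Omega$.*

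*Proof.* Write $g(u)=g(u_+)\,g(-(-u)_+)/g(0)$. Each profile factor then splits into factors $\gamma(N/s)$. Here $\gamma:[0,\infty)\to(0,\infty)$ is continuous with an algebraic or light tail, and $N$ is the positive part of an affine function or the norm of an affine map. In both cases $N$ is convex, and $s+N\asymp F$ for a gauge $F\ge s$.

An algebraic factor is comparable to a power of $s/F$. So the term is
$$\asymp W_0\prod_j\gamma_j(N_j/s_j),$$
where $W_0$ is a power weight, possibly not integrable, and every $\gamma_j$ has a light tail.

For $M>0$ set $W=W_0\prod_j(s_j/F_j)^M$. The function $(1+u)^M\gamma_j(u)$ is positive, continuous and eventually non-increasing. It is therefore comparable to a positive, continuous, non-increasing function $\tilde\gamma_j$. The term is then $\asymp W\prod_j\tilde\gamma_j(N_j/s_j)$. Each $\tilde\gamma_j(N_j/s_j)$ is bounded, and it is quasi-concave because the sets $\{N_j\le cs_j\}$ are convex.

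It remains to make $W$ integrable. On a sector, $s_j/F_j\le1$ is comparable to some $v_k/v_{k'}$, necessarily with $k'\le k$. Hence $s_j/F_j\asymp\prod_{l\in I_j}u_l$ for a possibly empty index set $I_j$. Let $I=\bigcup_jI_j$, and let $c_l$ be the exponents (5) of $W_0$.

Where $u_l>1/2$ for all $l\in I$, all arguments $N_j/s_j$ are bounded, so the term is $\asymp W_0$ there. Its integrability forces $c_l>0$ for all $l\notin I$. Passing from $W_0$ to $W$ leaves these exponents unchanged and raises every other $c_l$ by at least $M$. So $W$ is integrable for large $M$. ∎

### B.2 Isoperimetry on Star-Shaped Sets

Fix an integrable power weight $W$ and an open ball $B_*\subset\mathbb R^d$ with closure in $\Omega$. Call an open set $K$ *admissible* if $B_*\subseteq K\subseteq\Omega$ and $K$ contains the segment $[x,z]$ whenever $x\in K$ and $z\in B_*$. Let $f=\mathbf 1_A$. **All constants in this subsection are independent of $K$ and $A$.**

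Polar coordinates degenerate at the origin, so we remove it. Set
$$K':=\hat K\setminus\{\hat0\},\qquad\delta(X):=\operatorname{dist}(X,\mathbb S^d\setminus K').$$
The function $\delta$ is 1-Lipschitz.

The functions $\hat F_i$, $h$ and $\|\xi\|$ are Lipschitz, and they are $\gtrsim\delta$ on $K'$. For $\hat F_i\ge\hat s_i$ and for $h$, this holds because the zero sets of the linear forms $\hat s_i$ and $h$ miss $K'$. For $\|\xi\|$, it holds because $\hat0\notin K'$. It follows that, for $Y\in K'$,
$$\delta\asymp\delta(Y),\quad\hat W\asymp\hat W(Y),\quad q\asymp q(Y)\qquad\text{on }B(Y,\delta(Y)/2),\tag{6}$$
where $q(x):=\|x\|^{d-1}W(x)$. Moreover, Lemma B.1(a) gives, for each fixed $\Lambda$,
$$\int_{B(Y,\Lambda\delta(Y))\cap\hat\Omega}\hat W\,d\varsigma\lesssim\delta(Y)^d\,\hat W(Y).\tag{7}$$

**Lemma B.3.** *There are a point $Z_0$ and a constant $c_*>0$, depending only on $B_*$, with the following properties. We have $\delta(Z_0)\ge c_*$. Every $X\in K'$ is joined to $Z_0$ by a rectifiable curve in $K'$ along which $\delta$ is at least $c_*$ times the arc length from $X$.*

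*Proof.* Choose linearly independent $z_0,z_1\in B_*$ and write $Z_i=\hat z_i=(\zeta_i,h_i)$. Let $X=(\xi,h)\in K'$. By compactness, there is $c>0$ independent of $X$ such that one of the $\zeta_i$ has distance at least $c$ from the line $\mathbb R\xi$. For this $i$, set
$$V_\lambda=(1-\lambda)X+\lambda Z_i,\qquad\lambda\in[0,1].$$
Since $\langle X,Z_i\rangle\ge-\|\zeta_i\|>-1$, we have $1\lesssim\|V_\lambda\|\le1$. So the curve $V_\lambda/\|V_\lambda\|$ is Lipschitz in $\lambda$, uniformly in $X$.

By admissibility, the cone over $\hat K$ contains $(1-\lambda)X+\lambda Z$ for every $Z$ in the open cone over $\hat B_*$. It therefore contains a ball of radius $\gtrsim\lambda$ around $V_\lambda$. Also, the first $d$ coordinates of $V_\lambda$ have norm at least $c\lambda$. Hence $\delta(V_\lambda/\|V_\lambda\|)\gtrsim\lambda$.

If $i=1$, append the image of $[z_1,z_0]$. This segment lies in $B_*\setminus\{0\}$, so $\delta\gtrsim1$ on its image. ∎

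For $Y\in K'$, let $B_Y=B(Y,\delta(Y)/8)$. Let $\operatorname{osc}(Y)$ be the mean of $|f(U)-f(V)|$ over $U,V\in B_Y$ with respect to $\varsigma\otimes\varsigma$.

**Lemma B.4.** *There is a number $f_*$, depending only on $f$ and $B_*$, such that*
$$\int_K|f-f_*|\,W\,dx\lesssim\int_{K'}\operatorname{osc}\cdot\hat W\,d\varsigma .$$

*Proof.* Let $\kappa=1/32$ and $X\in K'$. On the curve of Lemma B.3, choose points $X=Y_0,Y_1,\dots,Y_n=Z_0$ such that the arc from $Y_i$ to $Y_{i+1}$ has length $\kappa\delta(Y_i)$, except that the last arc may be shorter. Finitely many points suffice, since $\delta$ has a positive minimum on the curve.

Put $B_i=B(Y_i,\kappa\delta(Y_i))$ for $i\le n$, and $B_{n+1}=B(Z_0,\kappa c_*)$. Let $f_i$ be the mean of $f$ on $B_i$, and set $f_*:=f_{n+1}$.

Let $i\le n$ and $Y\in B_i$. Since $\kappa(3+\kappa)<(1-\kappa)/8$, both $B_i$ and $B_{i+1}$ lie in $B_Y$. Their measures are comparable to that of $B_Y$, so $|f_i-f_{i+1}|\lesssim\operatorname{osc}(Y)$. Averaging over $Y\in B_i$ gives
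$$|f_i-f_{i+1}|\lesssim\int_{B_i}\operatorname{osc}(Y)\,\delta(Y)^{-d}\,\varsigma(dY).$$

If $Y\in B_i$, then $\delta(Y_i)\asymp\delta(Y)$, so the arc from $X$ to $Y_i$ has length $\lesssim\delta(Y)$. This has two consequences. First, $\|X-Y\|<\Lambda\delta(Y)$ for a constant $\Lambda$. Second, $Y$ lies in a bounded number of the $B_i$, because every such $Y_i$ with $i<n-1$ is followed by an arc of length $\gtrsim\delta(Y)$. Summing over $i$, we obtain
$$|f_0-f_*|\lesssim\int_{K'}\operatorname{osc}(Y)\,\delta(Y)^{-d}\,\mathbf 1\{\|X-Y\|<\Lambda\delta(Y)\}\,\varsigma(dY).$$

Since $X\in B_0\subseteq B_Y$ for all $Y\in B_0$, averaging over $Y\in B_0$ also gives
$$|f(X)-f_0|\lesssim\int_{K'}\mathbf 1_{B_Y}(X)\,\delta(Y)^{-2d}\int_{B_Y}|f(X)-f(U)|\,\varsigma(dU)\,\varsigma(dY).$$

Integrate the last two displays against $\hat W(X)\varsigma(dX)$ and exchange the order of integration. By (7) for the first and (6) for the second, both results are $\lesssim\int\operatorname{osc}\cdot\hat W\,d\varsigma$. ∎

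We now connect the local oscillation with the moves of the sampler.

**Lemma B.5.** *There is $c'\in(0,1)$ with the following property. If $u>0$ and $\varrho\ge uW$ on $K$, then*
$$\int_{K'}\operatorname{osc}\cdot\hat W\,d\varsigma\lesssim\frac1u\int_K\int_{c'u}^{u}e\big(x,u'q(x)\big)\,du'\,W(x)\,dx,$$
*with a constant independent of $u$.*

*Proof.* **Step 1: a polar box.** Write $X=(\theta\sin\varphi,\cos\varphi)$, so that $r=\tan\varphi$. Fix $Y\in K'$ and abbreviate $\delta=\delta(Y)$. Then $\delta\le\min\{\varphi_Y,\pi/2-\varphi_Y\}$, and
$$\|X-Y\|^2=4\sin^2\frac{\varphi-\varphi_Y}2+\sin\varphi\,\sin\varphi_Y\,\|\theta-\theta_Y\|^2 .$$
If $|\varphi-\varphi_Y|<\delta/4$, then $\sin\varphi/\sin\varphi_Y$ and $\cos\varphi/\cos\varphi_Y$ lie in $[3/4,5/4]$. Hence the set
$$Q=\Big\{|\varphi-\varphi_Y|<\frac\delta4,\ \ \|\theta-\theta_Y\|<\frac{\delta}{4\sin\varphi_Y}\Big\}$$
satisfies $B_Y\subseteq Q\subseteq B(Y,\delta/2)$.

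In the coordinates $(r,\theta)$, the set $Q$ is a product $I\times\Gamma$ of an interval and a spherical cap. The cap has chordal radius at most $\pi/8$. Its angular radius $\alpha$ is therefore less than $1/2$, and it is geodesically convex.

On $Q$, the normalizations of $\varsigma=\sin^{d-1}\!\varphi\,d\varphi\,d\sigma$ and of $dr\,d\sigma=\cos^{-2}\!\varphi\,d\varphi\,d\sigma$ are comparable. Since $f$ is an indicator, $|f(U)-f(V)|=(f(U)-f(V))^2$. Tensorization of the variance gives
$$\operatorname{osc}(Y)\lesssim\operatorname{Var}_{I\times\Gamma}f\le\mathbb E_\Gamma\operatorname{Var}_If+\mathbb E_I\operatorname{Var}_\Gamma f,\tag{8}$$
where the subscripts refer to uniform distributions.

By (6), there is $c>0$ with $q\ge c\,q(Y)$ on $Q$. Let $0<t<cu\,q(Y)$. Then $p\ge uq>t$ on $Q$, so the whole box lies in $L(t)$.

**Step 2: the radius.** For $\theta\in\Gamma$, the interval $I$ lies in one component of the ray slice. So $\Pi_Rf$ is constant on it, and $\operatorname{Var}_If\le\mathbb E_I\,e_R(\cdot,t)$.

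**Step 3: the direction.** Fix $r\in I$. Geodesic polar coordinates on $\mathbb S^{d-1}$ have Jacobian $\sin^{d-2}\omega$. With the notation (3), they give
$$\sigma(\Gamma)^2\operatorname{Var}_\Gamma f\lesssim\alpha^{d-2}\int_0^{2\alpha}\mathbb E\Big[\mathbf 1\{\theta(\psi),\theta(\psi+\omega)\in\Gamma\}\,\big(f(r\theta(\psi))-f(r\theta(\psi+\omega))\big)^2\Big]\,d\omega .$$
The expectation over $(\vartheta_1,\vartheta_2)$ does not depend on $\psi$, so we may take $\psi$ uniform on $(0,\pi)$. Then $[\psi,\psi+\omega]\subset(0,2\pi)$.

On the indicated event, the corresponding arc lies in $\Gamma$, hence in the slice. So $\Pi_Df$ takes the same value at both of its ends. The squared difference is therefore at most twice the sum of the values of $(f-\Pi_Df)^2$ at the two ends.

Both $\psi$ and $\psi+\omega$ have densities at most twice the uniform density on $(0,2\pi)$. So the expectation is $\lesssim\int_\Gamma e_D(r\theta,t)\,\sigma(d\theta)$. As $\sigma(\Gamma)\asymp\alpha^{d-1}$, we obtain $\operatorname{Var}_\Gamma f\lesssim\mathbb E_\Gamma\,e_D(\cdot,t)$.

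**Step 4: integration.** Insert Steps 2 and 3 into (8) and average over $t\in(\frac12cu\,q(Y),\,cu\,q(Y))$. Then substitute $t=u'q(X)$. By (6) and the choice of $c$, the variable $u'$ stays in $(c'u,u)$ for a constant $c'$. Thus
$$\operatorname{osc}(Y)\lesssim\frac1{u\,\delta(Y)^d}\int_{B(Y,\delta(Y)/2)}\int_{c'u}^ue\big(X,u'q(X)\big)\,du'\,\varsigma(dX).$$
Integrate against $\hat W(Y)\varsigma(dY)$. For given $X$, the contributing points $Y$ lie in $B(X,\delta(X))$. By (6), they satisfy $\delta(Y)\asymp\delta(X)$ and $\hat W(Y)\asymp\hat W(X)$. Exchanging the order of integration proves the claim. ∎

### B.3 Proof of Theorem 3.1

The set $\{G>0\}$ is open and non-empty. Choose a ball $B_*$ whose closure it contains. Every term of $\varrho_0$ is integrable, so Lemma B.2 gives
$$\varrho\asymp\sum_kW_kH_kG .$$

Each quasi-concave factor $\phi$ of $H_kG$ is bounded and has a positive minimum $c_\phi$ on the closure of $B_*$. Hence $\phi\asymp\min\{1,\phi/c_\phi\}$. Let $G_k$ be the product of these truncated factors, so that $\varrho\asymp\sum_kW_kG_k$.

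The function $G_k$ is lower semicontinuous, at most $1$, and equal to $1$ on $B_*$. Each truncated factor is quasi-concave and maximal on $B_*$, so
$$G_k((1-\lambda)x+\lambda z)\ge G_k(x)\qquad\text{for }x\in\Omega,\ z\in B_*,\ \lambda\in[0,1].$$

Fix $k$, write $W=W_k$, and choose $c_0>0$ with $\varrho\ge c_0WG_k$. For $0<u<c_0$, the set $K_u=\{c_0G_k>u\}$ is admissible, and $\varrho\ge uW$ on it. Let $f=\mathbf 1_A$. The layer cake formula and Lemmas B.4 and B.5 give
$$\begin{aligned}
c_0\int|f-f_*|\,WG_k\,dx&=\int_0^{c_0}\!\int_{K_u}|f-f_*|\,W\,dx\,du\\
&\lesssim\int_\Omega\int_0^{\varrho(x)/W(x)}e\big(x,u'q(x)\big)\Big(\int_{u'}^{u'/c'}\frac{du}u\Big)\,du'\,W(x)\,dx\\
&=\log(1/c')\int_\Omega\int_0^{p(x)}e(x,t)\,dt\,\|x\|^{1-d}\,dx\\
&=\log(1/c')\,\mathcal E(f).
\end{aligned}$$
The number $f_*$ does not depend on $k$. Summing over $k$ yields
$$\nu(A)\nu(A^c)\le\int|\mathbf 1_A-f_*|\,d\nu\lesssim\mathcal E(\mathbf 1_A),$$
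and Lemma A.2 completes the proof. ∎

### B.4 Proof of Theorem 3.2

The function $m$ is 1-Lipschitz, and every scale satisfies $m\lesssim s\lesssim1/m$. By the assumption on the profiles, there is $b\ge1$ such that $p$ has Lipschitz constant $\lesssim m(x)^{-b}$ on the ball of radius $m(x)/2$ around $x$. So for $t<p(x)$, the slice $L(t)$ contains the ball around $x$ of radius
$$\Delta(x,t):=c\,m(x)^b\min\{1,p(x)-t\},$$
where $c>0$ is a small constant.

**Part 1.** Fix $x=r\theta$ and write $t=Up(x)$. Implied constants may now depend on $x$, but exponents do not. For small $\eta>0$ we discard four events in turn, each of probability $\lesssim\eta$.

- Discard $U\notin(\eta,1-\eta)$. Otherwise $\Delta(x,t)\gtrsim\eta$, so by Lemma A.1 the accepted angle $\omega$ has conditional density $\lesssim1/\eta$.
- Discard $|\sin\omega|<\eta^2$. What remains of the law of $(U,\theta')$ has density $\lesssim\eta^{-2d}$ with respect to $dU\,\sigma(d\theta')$.
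- Discard $m(r\theta')<\eta^{4d+2}$. This event confines $\theta'$ to finitely many slabs of width $\lesssim\eta^{4d+2}$, whose $\sigma$-measure is $\lesssim\eta^{2d+1}$.
- Discard $0<p(r\theta')-t<\eta^{2d+1}$. For each $\theta'$, this event confines $U$ to an interval of length $\lesssim\eta^{2d+1}$.

Outside these events, $\Delta(r\theta',t)$ is bounded below by a multiple of a fixed power of $\eta$. By Lemma A.1, the new radius has conditional density at most $1/\Delta(r\theta',t)$. The new state also satisfies $p>\eta\,p(x)$.

Since $\nu=p\,dr\,d\sigma$, it follows that $P(x,\cdot)$ is the sum of a measure of mass $\lesssim\eta$ and a measure with $\nu$-density $\lesssim\eta^{-b'}$, where $b'$ does not depend on $x$. Choose $\lambda_0\in(0,1)$ with $\lambda_0\ge1-\operatorname{gap}(P)$. Then
$$\|P^{n+1}(x,\cdot)-\nu\|_{\rm TV}\lesssim\eta+\eta^{-b'}\lambda_0^n .$$
For large $n$, take $\eta=\lambda_0^{n/(1+b')}$.

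**Part 2.** In the setting of Lemma A.1, consider the longer of the two sides of the bracket. With probability at least $1/4$, a proposal falls in the half of this side nearest to the current point. It is then either accepted or removes at least a quarter of the bracket. The bracket always contains $I(u)$, so the expected number of proposals is $\lesssim1+\log(|J|/|I(u)|)$.

In the direction update, $|J|=2\pi$ and $|I(u)|\ge\min\{1,\Delta/r\}$. In the radius update, let $n_g$ be the number of grid points in the ray slice. Stepping out takes at most $n_g+2$ evaluations. For either grid, $|J|\le(w+r)\exp(n_g+1)$ and $|I(u)|\ge\Delta$. At stationarity both updates start from $\bar\nu$. So it suffices to show that $\log(1+r)$, $\log(1/\Delta)$ and $n_g$ have finite means under $\bar\nu$.

By Lemmas B.1(b) and B.2, $\int m^{-a}\,d\nu<\infty$ for some $a>0$. This handles $\log(1/m)$ and $\log(1+r)$. It also shows that
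$$\nu(p<\varepsilon)\le\nu(r>\varepsilon^{-1/2})+\sigma(\mathbb S^{d-1})\,\varepsilon^{1/2}$$
decays like a power of $\varepsilon$. Since $p-t=(1-U)p$, the mean of $\log(1/\Delta)$ is finite.

Finally, let $\ell$ be the length of the ray slice. Given $(t,\theta)$, the mean of $n_g$ is $\ell/w$ for the original grid and at most $\log(1+\ell/w)$ for the logarithmic grid. The radius is uniform on the ray slice, so $r\ge\ell/2$ with conditional probability at least $1/2$. Hence $\mathbb E\,n_g\le4\,\mathbb E\,r/w$ in the first case, and $\mathbb E\,n_g\le2\,\mathbb E\log(1+2r/w)$ in the second. ∎

### B.5 Proofs of the Propositions

Let $A_R$ be sets with $0<\nu(A_R)\to0$ as $R\to\infty$. In this subsection, $X$ has law $\nu(\cdot\mid A_R)$ and $X'$ is the next state of the chain. If $\mathbb P(X'\in A_R)\to1$, then testing the kernel on $\mathbf 1_{A_R}-\nu(A_R)$ shows that its gap is zero.

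*Proof of Proposition 4.1.* Let $|x|_*=\|\Sigma^{-1/2}x\|$, where $\Sigma$ is the reference covariance for elliptical slice sampling and the identity otherwise. Take $A_R=\{|x|_*>R\}$.

Under $\nu$, the variable $x_1$ is Cauchy and $x_2-x_1$ is an independent standard Gaussian. So $X_2-X_1$ is tight, and $|X|_*/R$ converges in law to the density $u^{-2}$ on $(1,\infty)$. Also $\log(1/\varrho(X))=O_{\mathbb P}(\log R)$. It suffices to show that $(|X|_*-|X'|_*)_+=o_{\mathbb P}(R)$.

For random walk Metropolis, $X'-X$ is tight. The same holds for the three gradient methods, because $\nabla\log\varrho$ is globally Lipschitz and $\nabla\log\varrho(X)$ is tight.

It also holds for the Gibbs sampler. The difference $x_2-x_1$ is uniformly tight under both conditional distributions, because the ratio $(1+x_2^2)/(1+x_1^2)$ and its reciprocal are at most $2(1+(x_2-x_1)^2)$.

For hit-and-run, $\varrho(X')>U\varrho(X)$ with $U$ uniform on $(0,1)$. This forces $|X_2'-X_1'|=O_{\mathbb P}(\sqrt{\log R})$. The direction of the move is uniform, so $\|X'-X\|=O_{\mathbb P}(\sqrt{\log R})$.

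For elliptical slice sampling, the slice condition is
$$\varrho(X')\exp(|X'|_*^2/2)>U\varrho(X)\exp(|X|_*^2/2).$$
Since $\varrho\le1$, it gives $|X'|_*^2\ge|X|_*^2-O_{\mathbb P}(\log R)$. ∎

*Proof of Proposition 4.2.* The first claim follows from Theorem 3.1. With $v=\log\tau$, the density is
$$\varrho(v,y)=\exp\!\big(-\tfrac12e^{2v}-\tfrac12(y-1)^2e^{-2v}\big).$$
Take $A_R=\{v<-R\}$. Under $\nu(\cdot\mid A_R)$, the variable $-(v+R)$ converges in law to a standard exponential, and $(y-1)e^{-v}$ is standard Gaussian. So the threshold exceeds $\sqrt R$ with probability tending to one.

Since $\varrho\le\exp(-e^{2v}/4-|y-1|/\sqrt2)$, we have $p\le C+(-v)_+\,\varrho$. For large $R$, every point of $L(\sqrt R)$ therefore satisfies $v<-\sqrt R/2$ and $(y-1)^2\le2e^{2v}\log|v|$. In particular, $|y-1|\le e^{-\sqrt R/4}$ on this slice.

The direction update preserves $v^2+y^2$ and the radius update preserves $v/y$. Both stay in the slice, so each changes $v$ by $o_{\mathbb P}(1)$. Hence $\mathbb P(X'\in A_R)\to1$. ∎
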